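# Sharp Sample Bounds for Certifying Sparse Additive Models with Interactions from Random Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f:[0,1]^d\to\mathbb R$ be a sum of $s$ unknown $C^\alpha$ components, each depending on at most $m$ variables. For $m=2$ and $\alpha=3$, Tyagi, Kyrillidis, Gärtner and Krause identify the interactions from a number of designed queries that is linear in the sparsity. For uniformly random points they sketch a superlinear bound. We prove that a superlinear loss is unavoidable, and we determine it.

Say that a sample *certifies* $f$ if every model fitting it has the same interactions as $f$. Unless $d$ is exponentially large in a power of $s$, the number of noiseless uniform samples needed for this has exact order $s^{1+m/(2\alpha)}$ if $\alpha>m/2$, and $s^{m/\alpha}$ if $\alpha<m/2$. At $\alpha=m/2$ the order is $s^2\log s$ for even $m$ and $s^2\log^2 s$ for odd $m$. Thus pairwise $C^3$ interactions need $\Theta(s^{4/3})$ samples, and pairwise Lipschitz interactions need $\Theta(s^2\log s)$. If queries are chosen adaptively but displaced by an observed random jitter of width $\delta$, these orders are multiplied by $\delta^m$, up to an additive $O(s\log d)$.

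## 1 Introduction

A function of many variables can be learned from few values only if it has some structure. A well-studied choice is the sparse additive model with interactions,
$$f(x)=\phi_\emptyset+\sum_{e\subset[d],\ 1\le |e|\le m}\phi_e(x_e),\tag{1.1}$$
in which at most $s$ maximal terms are present. The main task is to find out which terms these are.

For $m=2$ and $C^3$ components, Tyagi, Kyrillidis, Gärtner and Krause [13] do this with $O(k\rho_m\log^2 d)$ exact queries. Here $k$ counts the active variables and $\rho_m$ is the largest degree in the interaction graph, so $s\le k\rho_m$. Their query points are highly structured. In [13, Section 8] they sketch an alternative that uses independent uniform points and the restricted isometry property (RIP) of a bounded orthonormal system. With the best approximation rate available for $C^3$ components, the sketch asks for $s^{5/3}$ samples, up to logarithms. This leaves open whether the superlinear growth is a defect of the method or of the points.

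We show that it is a defect of the points. A point set *certifies* $f$ if all admissible functions that agree with $f$ on it have the same maximal terms. This is the kind of guarantee an RIP argument gives. It is also the kind obtained for the interaction set in [13]: once the hash family and the sensing matrices are good, recovery succeeds for every $f$. A procedure that is never wrong can answer only when its sample certifies $f$.

### 1.1 Our contributions

Put
$$N(s)=\begin{cases}s^{1+m/(2\alpha)}, & \alpha>m/2,\\ s^2\log s, & \alpha=m/2,\ m\text{ even},\\ s^2\log^2 s, & \alpha=m/2,\ m\text{ odd},\\ s^{m/\alpha}, & \alpha<m/2.\end{cases}\tag{1.2}$$
We consider queries displaced by a uniform jitter of width $\delta\in[0,1]$, which the learner observes. Exact queries correspond to $\delta=0$ and uniform samples to $\delta=1$.

1. We show that the number $n$ of queries needed for certification satisfies
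$$c\,\big(s+\delta^mN(s)\big)\ \le\ n\ \le\ C\,\big(s\log d+\delta^mN(s)\big)\tag{1.3}$$
for all $m\ge1$ and $\alpha>0$. The lower bound holds for adaptive strategies (Theorem 2). The upper bound is non-adaptive and tolerates bounded noise of constant size (Theorem 4).

2. For the model of [13] and $\log d\le s^{1/3}$, uniform sampling therefore needs $\Theta(s^{4/3})$ points. So the exponent $5/3$ improves to $4/3$ and no further. Moreover, $O(s\log d)$ queries suffice if and only if $\delta=O(s^{-1/6}\sqrt{\log d})$.

3. For uniform samples, the lower bound holds on every interaction hypergraph with $s$ edges and degrees at most $s^{1-\gamma}$ (Theorem 3 and Corollary 1). In the parameters of [13], the threshold is $\Theta((k\rho_m)^{4/3})$.

### 1.2 Related work

**Designed queries.** Tyagi and Vybíral [14] extended [13] to Hölder components and to higher orders. They use $O(s\log^2d)$ queries for $m=2$. For $m\ge3$ they use $O(s^2\log^2d)$, assuming that terms of different orders share no variables. Neither paper proves a lower bound for random points.

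**Random samples.** For $m=1$ and Sobolev smoothness $\alpha>1/2$, Wahl [17] selects the variables of a fixed regression function from $O(s^{1+1/(2\alpha)}\log^4d)$ samples. The first exponent in (1.2) thus appears there in a sufficient condition, and it comes from the same truncation level that we use. We know of no superlinear lower bound for certification in the literature, and of no appearance of the other three regimes.

**Random information.** For approximating Lipschitz or Sobolev functions in fixed dimension, independent uniform points are optimal up to logarithmic factors [8, 10]. By (1.3), they lose a power of $s$ in our problem.

**Uniform and non-uniform recovery.** Gaps between guarantees for each signal and for all signals are known in compressed sensing [5], and were recently found for variable selection in noisy linear models [4]. The gap here occurs without noise, and it disappears if the random points are drawn from a coarse grid.

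### 1.3 Overview of methods used

The lower bound hides one component in small perturbations of the others. Cut each axis into $\ell$ intervals. Each component can then carry $\ell^m$ bumps of height $\ell^{-\alpha}$. Two scales matter.

- If $s\ell^m\approx n$, there are just enough bumps to fit $n$ values. At a sample point they add up like a random walk, to $\sqrt s\,\ell^{-\alpha}$. This has order one when $n\approx s^{1+m/(2\alpha)}$.
- If $\ell^m\approx n$, each sample has its own bump in each component. These add up coherently, to $s\,n^{-\alpha/m}$. This has order one when $n\approx s^{m/\alpha}$.

At $\alpha=m/2$ all intermediate scales contribute. For pairwise Lipschitz terms, the resulting logarithm is the one in the matching theorem of Ajtai, Komlós and Tusnády [1].

The work lies in fitting all $n$ values exactly without losing a logarithm. For disjoint interactions we do this by convex duality. For smooth overlapping interactions we use successive corrections built from the complex Riesz products of Salem and Zygmund [12]. The upper bound applies the small-ball method [9] to the low frequencies and a Rademacher bound to the remainder.

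**Outline of the paper.** Section 2 sets up the problem. Sections 3 and 4 give the lower bounds without and with overlaps, and Section 5 gives the upper bound. Sections 6 and 7 discuss the results. The proofs are in the appendices.

## 2 Notation and problem setup

**Notation.** Let $\underline\alpha=\lceil\alpha\rceil-1$. The norm $\|u\|_{C^\alpha}$ is the maximum of the sup norms of the derivatives of order at most $\underline\alpha$ and of the $(\alpha-\underline\alpha)$-Hölder seminorms of those of order $\underline\alpha$. So $\alpha=1$ means Lipschitz.

We fix a failure probability $\eta\in(0,1)$. Positive constants $c,C$ may change from line to line. They depend only on $m,\alpha,\eta$ and on the parameters $B,D,\beta,\gamma$ below. Throughout, $s$ exceeds such a constant and $d\ge ms$. The notation $o(1)$ refers to $s\to\infty$.

**Model uniqueness.** A function is *centred* if its integral in each of its variables vanishes. We require the $\phi_e$ in (1.1) to be centred, which makes (1.1) the unique ANOVA decomposition of $f$. Let $\mathcal S(f)$ be the family of inclusion-maximal nonempty sets $e$ with $\phi_e\not\equiv0$. For $m=2$ this is $\mathcal S_1\cup\mathcal S_2$ in the notation of [13].

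The class $\mathcal F$ consists of all $f$ with $|\mathcal S(f)|\le s$ that satisfy the next two assumptions.

**Assumption 1.** $\|\phi_e\|_{C^\alpha}\le B$ for all $e\neq\emptyset$.

**Assumption 2.** $\|\phi_e\|_\infty\ge D$ for all $e\in\mathcal S(f)$.

For the lower bounds, the constants must leave some room.

**Assumption 3.** There are $\beta>0$ and a centred $\phi^\star$ on $[0,1]^m$ with $\|\phi^\star\|_{C^\alpha}\le B-\beta$ and $\|\phi^\star\|_\infty\ge D+\beta$.

**Remark 1.** After rescaling the cube, the class of [13] lies in $\mathcal F$ with $m=2$ and $\alpha=3$. Indeed, its Assumptions 3 and 4 give our Assumption 2 with $D=\min(D_1\lambda_1/2,\,D_2\lambda_2^2/4)$. Conversely, our lower bounds only delete one component and add perturbations of arbitrarily small $C^3$ norm to the others. They therefore hold within the class of [13] whenever some centred function, such as $x_lx_{l'}$ on $[-1,1]^2$, meets its assumptions with room to spare.

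**Queries.** In a *$\delta$-query* the learner chooses $z\in[0,1-\delta]^d$. It receives the point $X=z+\delta U$ and the exact value $f(X)$, where $U$ is a fresh uniform point of $[0,1]^d$.

**Goal.** Points $X^1,\dots,X^n$ *certify* $f\in\mathcal F$ if every $g\in\mathcal F$ with $g(X^t)=f(X^t)$ for all $t$ satisfies $\mathcal S(g)=\mathcal S(f)$.

## 3 Lower bound for the non-overlap case

The main step is an interpolation theorem. It is an analogue, for additive models, of the quotient property of random matrices [18].

**Theorem 1.** Let $E$ consist of $s$ disjoint $m$-subsets of $[d]$, and let $s\le n\le N(s)$. Let $X^1,\dots,X^n$ be independent and uniform. With probability at least $1-\eta$ the following holds. For every $y\in[-1,1]^n$ there are centred $u_e\in C_c^\infty((0,1)^m)$, $e\in E$, with
$$\sum_{e\in E}u_e(X^t_e)=y_t\quad(1\le t\le n),\qquad \max_e\|u_e\|_{C^\alpha}\le C\Big(\frac n{N(s)}\Big)^{\alpha/m}.\tag{3.1}$$

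Since $y$ may depend on the points, the theorem can be used against adaptive strategies. With $E$ as above, let $f^\star(x)=\sum_{e\in E}\phi^\star(x_e)$.

**Theorem 2.** Let $\delta\in[0,1]$ and $n\le c\,(s+\delta^mN(s))$. For every adaptive randomized strategy that makes $n$ $\delta$-queries to $f^\star$, the resulting points certify $f^\star$ with probability at most $\eta$.

## 4 Lower bound for the general overlap case

A family of sets has *degree* at most $\rho$ if no variable lies in more than $\rho$ of them. With overlaps, a sample has fewer independent coordinates than there are components. Passing to a disjoint subfamily could lose a factor of order $\rho$ in $s$. The next theorem avoids this loss.

**Theorem 3.** Fix $\gamma\in(0,1]$. Let $E$ be any family of $s$ distinct $m$-subsets of $[d]$ with degree at most $s^{1-\gamma}$. Let $s\le n\le N(s)$, and let $X^1,\dots,X^n$ be independent and uniform. For each fixed $y\in[-1,1]^n$, with probability at least $1-\eta$ there are centred $u_e\in C_c^\infty((0,1)^m)$ satisfying (3.1). If $\alpha\le m/2$, this holds for all $y$ simultaneously.

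**Corollary 1.** Let $f=\sum_{e\in E}\phi_e$ with $E$ as in Theorem 3, where the $\phi_e$ are centred, $\|\phi_e\|_{C^\alpha}\le B-\beta$ and $\|\phi_e\|_\infty\ge D+\beta$. Fix $e_0\in E$, and take $n\le cN(s)$ uniform samples. With probability at least $1-\eta$, some $g\in\mathcal F$ with $\mathcal S(g)=E\setminus\{e_0\}$ agrees with $f$ at every sample.

For $1\le\rho_m<k$ there is a regular bipartite graph on at most $k$ vertices with $s\asymp k\rho_m$ edges and degree at most $\min(\rho_m,\sqrt s)$. So Corollary 1 gives the lower bound $c\,(k\rho_m)^{4/3}$ for the model of [13].

## 5 A matching sampling scheme

Choose a constant $h_0\in(0,1]$ such that any function of at most $m$ variables with $C^\alpha$ norm at most $B$ varies by at most $2^{-m-1}D$ over sup-distance $h_0$. Let $L=\lceil1/h_0\rceil$.

**Sampling scheme.** Draw every coordinate of every query $z$ independently and uniformly from $\{(1-\delta)j/L:0\le j\le L\}$. For $\delta=1$ this is uniform sampling.

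**Theorem 4.** Let $n\ge C\,(s\log d+\delta^mN(s))$. With probability at least $1-\eta$, all $f,g\in\mathcal F$ with $\mathcal S(f)\ne\mathcal S(g)$ satisfy
$$\max_{t\le n}|f(X^t)-g(X^t)|\ge2^{-m-3}D.$$

In particular, the points certify every $f\in\mathcal F$. If the values carry arbitrary errors smaller than $2^{-m-4}D$, every member of $\mathcal F$ consistent with the data still has the correct maximal terms. No bound on the degree is needed.

## 6 Discussion

**Bounded orthonormal systems.** A condition on the sample points that guarantees recovery for all $f\in\mathcal F$ implies certification. By Theorem 2, no choice of basis, no block version of the RIP and no decoder can give such a guarantee from $o(s^{4/3})$ uniform points in the model of [13].

**Certifying and guessing.** The lower bounds do not prevent an estimator from being right with high probability for each fixed $f$. Standard coefficient thresholding (cf. [6]) achieves this with $O(s\log d)$ uniform samples.

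To see this, let $Q=\prod_{i\in e}Q_i$ be a grid cube of side $1/L$, and let $X,X'$ be independent uniform points. The average of $\phi_e$ over $Q$ is the expectation of
$$(f(X)-f(X'))\prod_{i\in e}(L\,\mathbf 1[X_i\in Q_i]-1),$$
whose variance is $O(s)$. This average vanishes if $\phi_e\equiv0$, and it has modulus at least $D/2$ for some $Q$ if $e\in\mathcal S(f)$. Medians of means estimate all these averages to within $D/8$. The maximal sets with an estimate of modulus above $D/4$ then form $\mathcal S(f)$.

So for $s\log d\ll n\ll N(s)$ the interactions can be guessed correctly, although an admissible model with different interactions fits the same data exactly.

## 7 Concluding remarks

The bounds (1.3) match up to constants whenever $\delta^mN(s)\ge s\log d$. Otherwise they differ by at most a factor of order $\log d$, which we have not resolved. Theorem 4 concerns the number of samples and does not provide an efficient decoder. Theorem 3 does not cover graphs such as stars, in which one variable meets almost all interactions.

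## A Preliminaries

### A.1 Standard inequalities

The first four facts are standard [11, 15, 16]. The $\sigma_j$ are independent uniform signs.

**(T1) Symmetrization and contraction.** For independent real processes $(Y_j(w))_w$, and for either sign,
$$\mathbb E\sup_w\ \pm\sum_j\big(|Y_j(w)|-\mathbb E|Y_j(w)|\big)\le2\,\mathbb E\sup_w\sum_j\sigma_jY_j(w).$$

**(T2) Bounded differences.** Suppose that changing the $i$th of several independent arguments changes a function by at most $c_i$. Then a deviation $u$ from its mean, in a given direction, has probability at most $\exp(-2u^2/\sum c_i^2)$. In particular, consider a sum $\sum_eb_e$ over $s$ sets of size $m$ with degree at most $\rho$, where $b_e\in[-1,1]$ depends only on the arguments in $e$. For this sum the bound is $\exp(-u^2/(2m\rho s))$.

**(T3) Talagrand's comparison inequality.** If a mean-zero process on the unit ball of $\ell_1^n$ has increments of subgaussian norm at most $A\|w-w'\|_2$, its expected supremum is at most $CA\sqrt{\log n}$.

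**(T4) The VC inequality.** Let $V$ be a linear space of functions, $a>0$, and $P_n$ the empirical measure of $n$ independent samples from $P$. With probability at least $1-\exp(-2nu^2)$,
$$\sup_{v\in V}\big(P(|v|\ge a)-P_n(|v|\ge a)\big)\le C\sqrt{\dim V/n}+u.$$

**(T5) Degenerate sums.** Let $W_i$ be independent. For $s$ distinct $m$-sets $e$, let $Y_e$ be a function of $(W_i)_{i\in e}$ with $|Y_e|\le A$, whose average over any one of its arguments vanishes. Then $\|\sum_eY_e\|_{L_{10}}\le CA\sqrt s$.

To prove (T5), group the terms by $i=\max e$. The group sums $D_i$ are martingale differences. Given $W_i$, each $D_i$ is a sum of the same type with $m-1$ in place of $m$. The inequalities of Burkholder and Minkowski give $\|\sum D_i\|_{L_{10}}^2\le C\sum\|D_i\|_{L_{10}}^2$, and induction on $m$ finishes the proof.

### A.2 Rademacher averages of Hölder balls

Let $\mathcal V=\{v\in C_c^\infty((0,1)^m):\|v\|_{C^\alpha}\le1\}$, and fix a nonzero $\psi\in\mathcal V$ with $\psi\ge0$. We use the following gluing property.

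**(G)** If rescaled and possibly reflected members of $\mathcal V$ are placed in the cubes of a grid of side $h\le1$, the resulting function has $C^\alpha$ norm at most $Ch^{-\alpha}$.

This follows by scaling, since each piece vanishes near the boundary of its cube.

For independent uniform $Z^t\in[0,1]^m$, put
$$R(q)=\mathbb E\sup_{\|v\|_{C^\alpha}\le1}\sum_{t\le q}\sigma_tv(Z^t).$$
Define $R_0(q)$ in the same way with the supremum over $\mathcal V$. In the four cases of (1.2), in order, let $\omega(q)$ equal
$$\sqrt q,\qquad\sqrt{q\log(2q)},\qquad\sqrt q\,\log(2q),\qquad q^{1-\alpha/m}.$$

**Lemma 1.** For $q\ge1$, $\ c\,\omega(q)\le R_0(q)\le R(q)\le C\omega(q)$.

These rates are essentially classical, and the case $m=2$, $\alpha=1$ is the theorem of [1]. We give a proof covering compact supports and all even $m$, following the ideas of [2, 3].

*Proof.* The $C^\alpha$ ball has sup-norm metric entropy at most $C\varepsilon^{-m/\alpha}$ [15, Theorem 2.7.1]. Dudley's bound
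$$R(q)\le C\inf_{0<\varepsilon_0<1}\Big(q\varepsilon_0+\sqrt q\int_{\varepsilon_0}^1\varepsilon^{-m/(2\alpha)}d\varepsilon\Big)$$
gives the upper estimate in all cases but the second.

For $2^{jm}\le q$, place a copy of $\pm2^{-j\alpha}\psi$ in each dyadic cube of side $2^{-j}$, with the sign that makes its contribution to $\sum_t\sigma_tv(Z^t)$ nonnegative. Comparing second and fourth moments shows that a cube contributes at least $c\,2^{-j\alpha}\sqrt{q2^{-jm}}$ in expectation. So level $j$ contributes at least $c\sqrt q\,2^{j(m/2-\alpha)}$. By (G), the smallest $j$ settles the first case and the largest $j$ settles the fourth.

In the third case, add all the levels. Here $\alpha-\underline\alpha=1/2$. Over distance $r$, a derivative of order $\underline\alpha$ of level $j$ varies by at most $C\min(2^{-j/2},2^{j/2}r)$. These bounds sum to at most $C\sqrt r$, and the sup norms are also summable. So the total has bounded $C^\alpha$ norm, which settles the third case.

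Now let $\alpha=m/2$ be an integer, and write $\omega=\omega(q)$. Let $\Gamma$ be a fixed even Schwartz function of integral one, dilated to scale $q^{-1/m}$ with its integral preserved. By Plancherel, $\|\Gamma\|_{H^{-\alpha}}^2\asymp\log(2q)$.

For the upper bound, take $\Gamma$ with vanishing moments of all positive orders. Extend $v$ to a function on $\mathbb R^m$ with support in a fixed ball and $W^{\alpha,\infty}$ norm at most $C$. Then $\|v-\Gamma*v\|_\infty\le Cq^{-1/2}$, and
$$\sum_t\sigma_t(\Gamma*v)(Z^t)\le\|v\|_{H^\alpha}\Big\|\sum_t\sigma_t\Gamma(\cdot-Z^t)\Big\|_{H^{-\alpha}}.$$
The last norm has mean square at most $C\omega^2$, so $R(q)\le C\omega$.

For the lower bound, take $\Gamma$ Gaussian and set
$$F=\sum_t\sigma_t\psi(Z^t)\Gamma(\cdot-Z^t),\qquad V=(1-\Delta)^{-\alpha}F.$$
Then $\mathbb E\langle F,V\rangle=\mathbb E\|F\|_{H^{-\alpha}}^2\asymp\omega^2$. Let $H$ be a derivative of $(1-\Delta)^{-\alpha}\Gamma$ of order at most $\alpha$. From $|\widehat H(\zeta)|\le(1+|\zeta|^2)^{-m/4}\widehat\Gamma(\zeta)$ we get $\|H\|_2^2\le C\log(2q)$ and $\|H\|_\infty\le C\sqrt q$. Expanding the fourth power gives
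$$\mathbb E\Big\|\sum_t\sigma_t\psi(Z^t)H(\cdot-Z^t)\Big\|_4^4\le3q^2\|H\|_2^4+q\|H\|_\infty^2\|H\|_2^2\le C\omega^4.$$
Thus $\mathbb E\|V\|_{W^{\alpha,4}}^4\le C\omega^4$.

By [7], $W^{\alpha,4}(\mathbb R^m)$ is the real interpolation space $(W^{\alpha,2},W^{\alpha,\infty})_{1/2,4}$. So for each $T>0$ we can write $V=V_1+V_2$ with
$$\|V_1\|_{W^{\alpha,\infty}}\le T,\qquad\|V_2\|_{W^{\alpha,2}}\le C\|V\|_{W^{\alpha,4}}^2/T.$$
We have $\langle F,V_1\rangle=\sum_t\sigma_tv(Z^t)$ for $v=\psi\cdot(\Gamma*V_1)\in CT\,\mathcal V$. Applying Cauchy–Schwarz to $\langle F,V_2\rangle$ gives
$$c\,\omega^2\le CT\,R_0(q)+C\omega^3/T.$$
Take $T$ to be a large constant times $\omega$. ∎

## B Proofs for Section 3

### B.1 Folding and duality

Fix an integer $\ell\ge1$ and put $\mu=n/\ell^m$. Write each sampled coordinate as
$$X_i^t=\frac1\ell\Big(a_i^t+\frac{1+\epsilon_i^tZ_i^t}2\Big),\qquad a_i^t\in\{0,\dots,\ell-1\},\quad\epsilon_i^t=\pm1,\quad Z_i^t\in[0,1].$$
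All the variables $a,\epsilon,Z$ are independent and uniform. Let $\mathcal G$ be the $\sigma$-field generated by the $a$'s and $Z$'s. For $e\in E$ and $a\in\{0,\dots,\ell-1\}^e$, define
$$I_{e,a}=\{t:a_e^t=a\},\qquad\xi_e^t=\prod_{i\in e}\epsilon_i^t,\qquad\psi_e^t=\psi(Z_e^t).$$
We call $I_{e,a}$ a *block*. Below, $\mu$ is always at least a fixed positive power of $s$, and $n$ is polynomial in $s$. By Chernoff's bound, all blocks then have size at most $2\mu$ with probability $1-o(1)$.

Given $v_{e,a}\in\mathcal V$, place $2^m$ reflected copies of $v_{e,a}$ in cell $a$, so that the result is odd about each midplane of the cell. This gives a centred $u_e\in C_c^\infty((0,1)^m)$. By (G), it satisfies
$$u_e(X_e^t)=\xi_e^t\,v_{e,a}(Z_e^t)\quad(t\in I_{e,a}),\qquad\|u_e\|_{C^\alpha}\le C\ell^\alpha.\tag{B.1}$$

Let $\mathcal V_0\subset\mathcal V$ be finite and symmetric. As the $v_{e,a}$ range over its convex hull, the vectors $(\sum_eu_e(X_e^t))_t$ form a compact convex set with support function
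$$\Phi(w)=\sum_{e,a}\ \max_{v\in\mathcal V_0}\sum_{t\in I_{e,a}}w_t\,\xi_e^t\,v(Z_e^t).$$
If $\Phi(w)\ge\kappa\|w\|_1$ for all $w$, this set contains $[-\kappa,\kappa]^n$. In that case every $y\in[-1,1]^n$ can be interpolated with
$$\max_e\|u_e\|_{C^\alpha}\le C\ell^\alpha/\kappa.\tag{B.2}$$
We write $\bar\Phi(w)=\mathbb E[\Phi(w)\mid\mathcal G]$.

### B.2 Proof of Theorem 1 for $\alpha>m/2$

Take $\mathcal V_0=\{\pm\psi\}$ and $\ell=\lceil(Kn/s)^{1/m}\rceil$, with a constant $K\ge1$ chosen below. Then $s/(2^mK)\le\mu\le s/K$. By (T2), with probability $1-o(1)$ we have $\sum_e\psi_e^t\ge cs$ for all $t$. Condition on an outcome of $\mathcal G$ with this property and with all blocks of size at most $2\mu$.

For $G\in\mathbb R^n$, let $[G]=\max_{e,a}\|G|_{I_{e,a}}\|_2$. Apply Khintchine's inequality and then Cauchy–Schwarz in each block. This gives
$$[G]\,\bar\Phi(w)\ge\frac1{\sqrt2}\sum_e\sum_t\psi_e^t\,|w_tG_t|\ge cs\sum_t|w_tG_t|.\tag{B.3}$$
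Taking $G=(1,\dots,1)$ shows that $\bar\Phi(w)\ge cs\mu^{-1/2}\|w\|_1$.

The sets $e$ are disjoint, so the signs $\xi_e^t$ are independent, and hence so are the terms of $\Phi$. Now take $G_t=\sum_e\xi_e^t\psi_e^t$. Apply (T1), absorb the symmetrizing signs into the $\xi_e^t$, and use (B.3):
$$\mathbb E\sup_{\bar\Phi(w)\le1}\big(\bar\Phi(w)-\Phi(w)\big)\le2\,\mathbb E\sup_{\bar\Phi(w)\le1}\sum_tw_tG_t\le\frac Cs\,\mathbb E\,[G].\tag{B.4}$$

The $G_t$ are independent and subgaussian with variance proxy $s$, so $\mathbb E\exp(G_t^2/(4s))\le\sqrt2$. Summing exponential moments over the $s\ell^m$ blocks and using Jensen's inequality gives
$$\mathbb E\big([G]^2\big)\le4s\big(\log(s\ell^m)+\mu\log2\big)\le8s\mu.$$
So (B.4) is at most $C/\sqrt K$, with $C$ independent of $K$.

For large $K$, Markov's inequality and homogeneity show that $\Phi\ge\bar\Phi/2$ everywhere, with probability at least $1-\eta/2$. Then (B.2) holds with $\kappa=cs/\sqrt\mu$, and
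$$\ell^\alpha/\kappa\le C(n/s)^{\alpha/m}s^{-1/2}=C(n/N(s))^{\alpha/m}.\qquad∎$$

### B.3 Proof of Theorems 1 and 3 for $\alpha\le m/2$

Let $E$ have degree $\rho\le s^{1-\gamma}$. Theorem 1 is the case $\gamma=1$. Take $\ell=\lceil(n/s^{\gamma/4})^{1/m}\rceil$, so that $\mu\asymp s^{\gamma/4}$. Let $\mathcal V_0$ be a finite symmetric $1/n$-net of $\mathcal V$ in the sup norm, listed in a fixed order.

**The conditional mean.** Let $v^*_{e,a}$ be the first maximizer in the $(e,a)$ term of $\Phi(1,\dots,1)$. For $t\in I_{e,a}$, put
$$b_e^t=\mathbb E\big[\xi_e^t\,v^*_{e,a}(Z_e^t)\mid\mathcal G\big]\in[-1,1].$$
This quantity depends only on the sampled coordinates in $e$. The samples are exchangeable, and a block has size at least $\mu/2$ with probability at least $1/2$. So Lemma 1 gives
$$n\,\mathbb E\,b_e^t\ge\sum_a\mathbb E\,R_0(|I_{e,a}|)-1\ge c\,\ell^m\omega(\mu).$$
Thus $\mathbb E\,b_e^t\ge2\kappa_0$, where $\kappa_0=c\,\omega(\mu)/\mu\ge c\mu^{-1/2}$.

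By (T2), $\sum_eb_e^t\ge s\kappa_0$ for all $t$, except with probability at most $n\exp(-cs\kappa_0^2/\rho)=o(1)$. Condition on such an outcome of $\mathcal G$ in which all blocks have size at most $2\mu$.

Given $w$, write $w_t=\varsigma_t|w_t|$ with $\varsigma_t=\pm1$. For each $e$, the signs $(\varsigma_t\xi_e^t)_t$ are again independent and uniform. Use in each block the function $v^*_{e,a}$ computed from these signs. This shows
$$\bar\Phi(w)\ge\sum_t|w_t|\sum_eb_e^t\ge s\kappa_0\|w\|_1.$$

**The fluctuations.** Let $z=w-w'$. The $(e,a)$ term of $\Phi(w)-\Phi(w')$ has modulus at most $\|z|_{I_{e,a}}\|_1\le\sqrt{2\mu}\,\|z|_{I_{e,a}}\|_2$. Flipping $\epsilon_i^t$ affects only the terms $(e,a_e^t)$ with $e\ni i$. It therefore changes $\Phi(w)-\Phi(w')$ by at most
$$c_{i,t}=2\sqrt{2\mu}\sum_{e\ni i}\big\|z|_{I_{e,a_e^t}}\big\|_2.$$
By Cauchy–Schwarz, $\sum_{i,t}c_{i,t}^2\le16\,m\rho s\mu^2\|z\|_2^2$. Hence (T2) and (T3) give
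$$\mathbb E\sup_{\|w\|_1\le1}\big(\bar\Phi(w)-\Phi(w)\big)\le C\mu\sqrt{\rho s\log n}\le Cs^{-\gamma/8}\sqrt{\log s}\cdot s\kappa_0.$$

So with probability $1-o(1)$, (B.2) holds with $\kappa=s\kappa_0/2$. Finally, $\log\mu\asymp\log s$, so in each of the three cases with $\alpha\le m/2$,
$$\frac{\ell^\alpha}\kappa\le C\,\frac{n^{\alpha/m}}s\cdot\frac{\mu^{1-\alpha/m}}{\omega(\mu)}\le C\Big(\frac n{N(s)}\Big)^{\alpha/m}.\qquad∎$$

### B.4 Proof of Theorem 2

It suffices to find $e_0\in E$ and functions $u_e$, $e\ne e_0$, such that
$$\sum_{e\ne e_0}u_e(X_e^t)=\phi^\star(X_{e_0}^t)\ \text{ for all }t,\qquad\|u_e\|_{C^\alpha}\le2^{-m}\beta.\tag{B.5}$$
Indeed, each ANOVA component of $u_e$ then has norm at most $\beta$. As the sets are disjoint, $g=\sum_{e\ne e_0}(\phi^\star+u_e)(x_e)$ lies in $\mathcal F$. It agrees with $f^\star$ on the sample, and $\mathcal S(g)=E\setminus\{e_0\}$.

**The case $n\le c_1s$.** Let $P$ be the orthogonal projection of $\mathbb R^E$ onto the kernel of the map $\theta\mapsto(\sum_e\theta_e\phi^\star(X_e^t))_t$. Its trace is at least $s-n$, so some $e_0$ has $P_{e_0e_0}\ge1-n/s$. Moreover,
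$$\sum_{e\ne e_0}P_{ee_0}^2=P_{e_0e_0}-P_{e_0e_0}^2\le n/s.$$
For a small enough constant $c_1<1$, the functions $u_e=-(P_{ee_0}/P_{e_0e_0})\phi^\star$ satisfy (B.5), wherever the points lie.

**The case $n>c_1s$.** Let the constant $c$ of the theorem be at most $c_1/2$. Then $n\le2c\,\delta^mN(s)$, and in particular $\delta>0$. Add queries if necessary, so that their number is
$$n'=\max(n,s)\le(2c/c_1)\,\delta^mN(s).$$

Let $\tilde X^t=X^t/\delta\bmod1$, taken coordinatewise. Given the past and the chosen query, $\tilde X^t$ is uniform. So the $\tilde X^t$ are independent and uniform, whatever the strategy.

Fix $e_0$. For small $c$, Theorem 1 applies to these points and to $E\setminus\{e_0\}$. Use it with $y_t=\phi^\star(X_{e_0}^t)/B$, and let $\tilde u_e$ be the resulting functions. Put $u_e(x)=B\,\tilde u_e(x/\delta\bmod1)$. By (G),
$$\|u_e\|_{C^\alpha}\le C\delta^{-\alpha}(n'/N(s))^{\alpha/m}\le C(2c/c_1)^{\alpha/m}.$$
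This gives (B.5) for small $c$. ∎

## C Proofs for Section 4

By Section B.3, it remains to prove Theorem 3 for $\alpha>m/2$. In this case $n\le s^2$. For $y\in\mathbb R^n$, write $|y|=(n^{-1}\sum_t|y_t|^{10})^{1/10}$.

### C.1 One correction step

**Lemma 2.** Let $E'\subset E$ have $s'\ge s^{1-\gamma/2}$ members, and fix $y\in\mathbb R^n$. There are an event $\mathcal A$ and centred $u_e\in C_c^\infty((0,1)^m)$, $e\in E'$, all determined by the sampled coordinates in $\bigcup E'$, such that:

1. $\mathbb P(\mathcal A)\ge1-n\exp(-cs^{\gamma/2})$;
2. on $\mathcal A$, $\ \|u_e\|_{C^\alpha}\le C(n/N(s'))^{\alpha/m}|y|$ for all $e\in E'$;
3. the residual $y'_t=y_t-\sum_eu_e(X_e^t)$ satisfies $\mathbb E[\,|y'|\,\mathbf 1_{\mathcal A}]\le|y|/4$.

*Proof.* We may assume $|y|=1$. Use Section B.1 with $\ell=\lceil(Kn/s')^{1/m}\rceil$, so that $s'/(2^mK)\le\mu\le s'/K$. Then $\|y\|_2^2\le n$ and $\|y\|_\infty^2\le n^{1/5}\le\mu$.

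Put $\Theta=2\sqrt\mu$, and call a block $I$ *light* if $\|y|_I\|_2\le\Theta$. Given $X^t$, the block $I=I_{e,a_e^t}$ satisfies
$$\mathbb E\|y|_I\|_2^2\le y_t^2+\|y\|_2^2/\ell^m\le2\mu.$$
So it is light with probability at least $1/2$. Define
$$b_t=\sum_{e\in E'}\psi_e^t\,\mathbf 1[I_{e,a_e^t}\text{ is light}],\qquad b=\frac{s'}4\int\psi.$$
Then $\mathbb E\,b_t\ge2b$. By (T2), the event $\mathcal A=\{\min_tb_t\ge b\}\in\mathcal G$ satisfies item 1.

On $\mathcal A$, put $\tilde y_t=y_tb/b_t$, so that $|\tilde y_t|\le|y_t|$. For a light block, define
$$\theta_{e,a}=\Theta\,\operatorname{Im}\prod_{t\in I_{e,a}}\Big(1+\frac{\mathrm i\,\tilde y_t\,\xi_e^t}\Theta\Big).$$
For the other blocks, let $\theta_{e,a}=0$. The product has modulus at most $\exp(1/2)$, so $|\theta_{e,a}|\le2\Theta$. Expanding the product shows that $\mathbb E[\theta_{e,a}\xi_e^t\mid\mathcal G]=\tilde y_t$ for every $t$ in a light block $I_{e,a}$.

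Build $u_e$ as in (B.1) from the functions $\theta_{e,a}\psi/b$. Its norm is at most $C\ell^\alpha\Theta/b$, which gives item 2. The construction is unbiased:
$$\mathbb E\Big[\sum_eu_e(X_e^t)\,\Big|\,\mathcal G\Big]=\tilde y_tb_t/b=y_t.$$

Given $\mathcal G$, the value $u_e(X_e^t)$ is a function of the vector $(\xi_e^{t'})_{t'\le n}$ and has modulus at most $2\Theta/b$. This vector remains uniform when all but one of the vectors $W_i=(\epsilon_i^{t'})_{t'\le n}$, $i\in e$, are fixed. So (T5) applies to the values $u_e(X_e^t)$ minus their conditional means. It gives
$$\mathbb E[|y'_t|^{10}\mid\mathcal G]^{1/10}\le C\sqrt{s'}\,\Theta/b\le C/\sqrt K,$$
with $C$ independent of $K$. For large $K$, Jensen's inequality gives item 3. ∎

### C.2 Proof of Theorem 3 for $\alpha>m/2$

Let $J=\lceil\log^2s\rceil$. Assign each variable independently to group $j\le J$ with probability $\pi_j=1/(2j^2)$, and otherwise to no group. The number $s_j$ of members of $E$ contained in group $j$ has mean $s\pi_j^m$. By (T2), some assignment satisfies
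$$s_j\ge s\pi_j^m/2\ge s^{1-\gamma/2}\qquad\text{for all }j\le J.$$
Fix such an assignment.

Start from $y^0=y$. At step $j$, apply Lemma 2 to the members of $E$ in group $j$ and to the residual $y^{j-1}$. This is allowed because $y^{j-1}$ is independent of the sampled coordinates in group $j$. If an event $\mathcal A$ fails, declare failure and set all later residuals to zero. Failure has probability $o(1)$, and $\mathbb E|y^j|\le4^{-j}$.

The functions of step $j$ have norm at most $Cj^{2\alpha+m}(n/N(s))^{\alpha/m}|y^{j-1}|$. Since $\mathbb E\sum_jj^{2\alpha+m}|y^{j-1}|\le C$, Markov's inequality gives the norm bound in (3.1) for all steps, with probability at least $1-\eta/2$.

It remains to remove $y^J$. Fix $e\in E$. With probability $1-o(1)$ we have $\|y^J\|_\infty\le n2^{-J}$, and the points $X_e^t$ are at sup-distance at least $n^{-3}$ from each other and from the boundary. Add to $u_e$ disjointly supported centred bumps, of radius $n^{-3}/3$, that take the values $y_t^J$ at these points. Their sum has norm at most $Cn^{3\alpha+1}2^{-J}$, which decays faster than any power of $s$. ∎

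### C.3 Proof of Corollary 1

We may assume $n\ge s$. At least $s/2$ members of $E$ are disjoint from $e_0$. Condition on the sampled coordinates in $e_0$. Apply Theorem 3 to these members, with $\gamma/2$ in place of $\gamma$ and with $y_t=\phi_{e_0}(X_{e_0}^t)/B$. For small $c$, the centred functions $Bu_e$ have norm at most $\beta$. Take $g=f-\phi_{e_0}+B\sum_eu_e$. ∎

## D Proof of Theorem 4

Each sampled coordinate has the form $(1-\delta)j/L+\delta u$, with $(j,u)$ uniform on $\Omega=\{0,\dots,L\}\times[0,1]$. We regard functions of $x$ as functions on $\Omega^d$. Let $P$ be the uniform law on $\Omega^d$ and $P_n$ the empirical law. Throughout, $F=f-g$ ranges over all differences with $\mathcal S(f)\ne\mathcal S(g)$.

**Step 1: a small-ball bound.** Choose $e_0$ of largest size in the symmetric difference of $\mathcal S(f)$ and $\mathcal S(g)$, say $e_0\in\mathcal S(f)$. No member of $\mathcal S(g)$ contains $e_0$, because such a member would be larger than $e_0$ and would then belong to $\mathcal S(f)$.

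For $A\subset e_0$, let $x^A$ be $x$ with its coordinates in $A$ replaced by those of $x'$. A mixed difference over $e_0$ annihilates every component whose index set does not contain $e_0$. Hence
$$\sum_{A\subset e_0}(-1)^{|A|}F(x^A)=\sum_{A\subset e_0}(-1)^{|A|}\phi_{e_0}(x^A),$$
where $\phi_{e_0}$ is the component of $f$.

The Lebesgue average of the right side over $x'$ is $\phi_{e_0}(x)$. So the right side has modulus at least $D$ at some $(x,x')$. It stays at least $D/2$ if the relevant coordinates, of which there are at most $2m$, move by at most $h_0$. A sampled coordinate falls within $h_0$ of a given point of $[0,1]$ with probability at least $h_0/(L+1)$. For independent samples $X,X'$, each $X^A$ has the law of a sample. Therefore
$$P(|F|\ge\tau)\ge p_0,\qquad\tau=2^{-m-1}D,\quad p_0=2^{-m}\big(h_0/(L+1)\big)^{2m}.\tag{D.1}$$

**Step 2: decomposition.** The function $F$ has at most $2^{m+1}s$ nonconstant components. Re-expand each of them in the ANOVA decomposition with respect to $P$, and collect terms. This gives $F=F_\emptyset+\sum_eF_e$, where the $F_e$ are centred under $P$ and
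$$\|F_e\|_{C^\alpha}\le C\lambda_e,\qquad\sum_e\lambda_e\le2^{2m+1}s.\tag{D.2}$$
Here the integer $\lambda_e\ge0$ counts the original components whose index set contains $e$. At most $\exp(Cs\log d)$ vectors $\lambda$ satisfy (D.2). Sums below run over the $e$ with $\lambda_e\ge1$.

For a large constant $K$, put $\ell_e=1+\lfloor K\delta(s\lambda_e)^{1/(2\alpha)}\rfloor$. Since $\sum_e\lambda_e^{m/(2\alpha)}\le C\max(s,s^{m/(2\alpha)})$,
$$\sum_e\ell_e^m\le C\big(s+K^m\delta^mN(s)\big).\tag{D.3}$$
The constant in the theorem is chosen after $K$, so we may assume that (D.3) is an arbitrarily small fraction of $n$.

Cut each $\{j\}\times[0,1]$ into $\ell_e$ equal intervals. Let $v_e$ be the $L_2(P)$ projection of $F_e$ onto the functions on $\Omega^e$ that are, on each product cell, polynomials of degree at most $\underline\alpha$ in each variable. Put
$$r_e=F_e-v_e,\qquad v=F_\emptyset+\sum_ev_e,\qquad r=F-v.$$
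Then $v$ lies in a linear space $V_\lambda$ of dimension at most $C\sum_e\ell_e^m$.

The projection commutes with integration in each variable. So the $r_e$ are centred under $P$, and hence orthogonal. The projection also reproduces Taylor polynomials. Therefore, on each cell rescaled to the unit cube, $r_e$ has $C^\alpha$ norm at most
$$A_e=C\lambda_e(\delta/\ell_e)^\alpha\le CK^{-\alpha}\sqrt{\lambda_e/s}.$$
In particular,
$$P|r|\le\Big(\sum_eA_e^2\Big)^{1/2}\le CK^{-\alpha},\qquad\sum_eA_e\le CK^{-\alpha}\sqrt s.\tag{D.4}$$

**Step 3: the remainder on the sample.** Let $Y_{e,\ell}$ be the supremum of $\sum_t\sigma_tw(X_e^t)$ over all functions $w$ on $\Omega^e$ whose rescaled restriction to each cell, at resolution $\ell$, has $C^\alpha$ norm at most one.

We apply Lemma 1 in each cell, after adding dummy variables if $|e|<m$. The function $R$ is nondecreasing and subadditive, so $\mathbb E\,R(Q)\le2R(\lceil\mu\rceil)$ for any random count $Q$ with $\mathbb E\,Q\le\mu$. Hence, for $\ell^m\le n$,
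$$\mathbb E\,Y_{e,\ell}\le C\ell^m\omega(n/\ell^m).$$
At most $Csd^m$ pairs $(e,\ell)$ occur. By (T2), the largest of their deviations $|Y_{e,\ell}-\mathbb E\,Y_{e,\ell}|$ has mean at most $C\sqrt{n\log d}$. So (T1) and (D.4) give
$$\mathbb E\sup_FP_n|r|\le CK^{-\alpha}\Big(1+\sqrt{\frac{s\log d}n}\Big)+\frac Cn\max_\lambda\sum_eA_e\,\ell_e^m\,\omega(n/\ell_e^m).$$

We bound the last term in two cases.

- If $\alpha>m/2$, it is at most $CK^{-\alpha}$, by Cauchy–Schwarz, (D.3) and (D.4).
- If $\alpha\le m/2$, then $\ell^{m-\alpha}\omega(n/\ell^m)\le\omega(n)$, so the term is at most $Cs\delta^\alpha\omega(n)/n$. This is at most $C(\delta^mN(s)/n)^{\alpha/m}$, unless $\alpha=m/2$ and $n>s^3$, in which case it is $o(1)$.

Choose $K$ large, and then the constant of the theorem large. By (D.4) and Markov's inequality, with probability at least $1-\eta/2$ every $F$ satisfies
$$P(|r|>\tau/3)\le p_0/4,\qquad P_n(|r|>\tau/3)\le p_0/4.\tag{D.5}$$

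**Step 4: conclusion.** By (D.1) and (D.5), $P(|v|\ge2\tau/3)\ge3p_0/4$. Apply (T4) to each $V_\lambda$, and take a union bound over the $\exp(Cs\log d)$ vectors $\lambda$. In view of (D.3), with probability at least $1-\eta/2$ every $F$ satisfies $P_n(|v|\ge2\tau/3)\ge p_0/2$.

Together with (D.5), this gives $P_n(|F|\ge\tau/3)\ge p_0/4>0$. Since $\tau/3\ge2^{-m-3}D$, the theorem follows. ∎
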